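# A Sharp Norm Threshold for the Degree of Discrete Quadrature in Centered Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Clenshaw-Curtis quadrature estimates the partition function of a graphical model from the first $k$ moments of its energy under the uniform distribution. For pairwise models with $n$ variables and bounded parameter norm, degree $k=O(n)$ is known to give any fixed relative error. We show that this order cannot be lowered by any use of the moments, linear or not. For every $R>\sqrt2$, we construct two centered pairwise models of equal norm at most $R$ whose first $\Omega(n)$ moments agree exactly, while their partition functions differ by a factor $e^{\Omega(n)}$. The largest vertex domain in this example grows with $n$. We also prove lower bounds of $n^{1-\delta}$ moments for domains whose size depends only on $\delta$, and $\Omega(n^{1/3})$ moments for binary variables. The constant $\sqrt2$ is sharp: for centered pairwise models of norm at most $R<\sqrt2$, a degree logarithmic in the inverse error suffices, whatever the number of variables.

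## 1. Introduction

Probabilities, likelihoods and model scores of a graphical model all depend on its partition function $Z(\theta)$, a sum over exponentially many states. Piatkowski & Morik (2016) proposed to approximate this sum by replacing the exponential function with a Chebyshev interpolant of degree $k$. Their algorithm, *Discrete Clenshaw-Curtis Quadrature* (DCCQ), has relative error $\varepsilon$ at a degree

$$k=O\big(1+\|\theta\|_2B+\ln(1/\varepsilon)\big),\tag{1}$$

where $B^2$ is the number of factors. A randomized variant estimates the same polynomial, and Piatkowski & Morik (2018) made that variant faster for a given degree.

The sum evaluated by DCCQ has exponentially many terms in $k$, and $B$ is of order $n$ in a dense pairwise model. It therefore matters whether a bound on $\|\theta\|_2$ alone can control the degree. There is reason to hope so, because DCCQ only forms a linear combination of the moments of the energy. Gauss quadrature (Golub & Meurant, 2010), Padé approximation, and the interpolation method of Barvinok (2016), when applied in the inverse temperature, use the same moments nonlinearly. Ruling out all such improvements requires two models with *identical* moments and different partition functions.

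Pairs with matching moments are known in other settings. Kong & Valiant (2017) and Jin et al. (2023) construct them for matrix spectra. The closest work we know is by Diakonikolas et al. (2016, Appendix B), who obtain sums of independent variables with many common moments by factoring generating polynomials. Their summands have freely chosen probabilities, and their concern is total variation distance. We need uniform variables, a small parameter norm, and a gap between exponential moments.

Parity constructions (Cai et al., 1992; Grigoriev, 2001) give instances that are locally indistinguishable. Read as graphical models, they have $\Theta(n)$ interactions of constant strength, and hence norm $\Theta(\sqrt n)$. Lower bounds for annealing (Kolmogorov, 2018; Guo et al., 2026) count Gibbs samples rather than moments.

We work with pairwise models in centered form, meaning that all parameter tables have zero marginal sums. Our contributions are the following.

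- For every $R>\sqrt2$, there are two such models of equal norm at most $R$ with $\Omega(n)$ common moments and partition functions a factor $e^{\Omega(n)}$ apart (Theorem 6). Their state space has size $2^{O(n)}$, although single domains may have $\exp(O(n^{1/3}))$ states. Thus, for fixed $R$ and unrestricted domains, (1) has the optimal order in $n$ among all estimators based on moments.
- Above the same threshold, $n^{1-\delta}$ moments are necessary for domains of size $e^{O(1/\delta)}$ (Theorem 7), and $\Omega(n^{1/3})$ are necessary for Ising models (Theorem 8).
- For every $R<\sqrt2$, degree $O_R(1+\ln(1/\varepsilon))$ suffices for all graphs and all domains (Theorem 9).

The lower bounds need no complexity assumption. They limit the information contained in the moments, and say nothing about algorithms that use the parameters in other ways.

*Table 1. Moments needed for a fixed relative error on centered pairwise models with $n$ variables and $\|\theta\|_2\le R$.*

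| Norm bound | Domain size | Necessary | Sufficient |
|---|---|---|---|
| $R<\sqrt2$ | arbitrary | – | $O(1)$ (Theorem 9) |
| $R>\sqrt2$ | arbitrary | $\Omega(n)$ (Theorem 6) | $O(n)$ (DCCQ) |
| $R>\sqrt2$ | $e^{O(1/\delta)}$ | $n^{1-\delta}$ (Theorem 7) | $O(n)$ (DCCQ) |
| $R>\sqrt2$ | $2$ | $\Omega(n^{1/3})$ (Theorem 8) | $O(n)$ (DCCQ) |

## 2. Notation and background

This section fixes the class of models and the class of estimators. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated.

### 2.1. Graphical Models

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be a product of finite domains. Unless marked otherwise, expectations refer to the uniform distribution on $\mathcal X$. A pairwise model with indicator statistics $\phi$ has energy and partition function

$$H_\theta(x)=\langle\theta,\phi(x)\rangle=\sum_i\theta_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j),\qquad Z(\theta)=|\mathcal X|\,\mathbb E e^{H_\theta}.$$

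Tables may vanish, so this covers every graph. The squared norm $\|\theta\|_2^2$ is the sum of the squares of all table entries. There are at most $n^2$ tables, so $B\le n$.

The model is *centered* if every $\theta_i$ sums to zero and every $\theta_{ij}$ has zero row and column sums. Every distribution of the above form has a centered parametrization.

For a table $f$ with zero sum, the inequalities of Jensen and Hoeffding (1963) give

$$1\le\mathbb E e^{f(x_i)}\le e^{(\max f-\min f)^2/8}\le e^{\|f\|_2^2/4}.\tag{2}$$

### 2.2. Quadrature

Write $m_j(\theta)=\mathbb E H_\theta^j$. DCCQ returns $|\mathcal X|\sum_{j\le k}\tilde c_j m_j(\theta)$, with coefficients determined by $k$ and the interval $[-\|\theta\|_2B,\|\theta\|_2B]$. We allow much more.

**Definition 1.** *A $k$-moment estimator is an arbitrary function of the domains, the norm $\|\theta\|_2$, and the exact values $m_1(\theta),\dots,m_k(\theta)$. Two parameter vectors on the same state space are $k$-twins if they have the same norm and the same first $k$ moments.*

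If $k$-twins satisfy $Z(\theta)\ge\Gamma Z(\theta')$, then every $k$-moment estimator is off by a factor of at least $\sqrt\Gamma$ on one of them.

For power series, $F\equiv G$ means that the coefficients of $1,t,\dots,t^k$ agree. We use the submultiplicative norm $\|F\|_{(\rho)}=\sum_j|F_j|\rho^j$.

## 3. Construction

A *score* is a sum $A=\sum_{i=1}^N f_i(x_i)$ of zero-sum tables on distinct variables. Its *size* is $N$, its *cost* is $\sum_i\|f_i\|_2^2$, and $M_A(t)=\mathbb E e^{tA}$. Whenever scores are added, they are placed on disjoint variables.

The aim is to find scores $A,A'$ of size and cost $O(k)$ for which $M_A/M_{A'}$ behaves like $1+g(t)^{2k}$, where $g$ is a polynomial with $g(0)=0$. This ratio is invisible in the first $k$ moments, but it is exponentially large where $|g|>1$.

We build the ratio from its complex zeros. One variable can supply a prescribed zero $\zeta$ at cost $O((\operatorname{Im}\zeta)^{-2})$. It also brings infinitely many unwanted zeros, which lie further from the real axis. Cheaper variables in the other score cancel these, and the process repeats. We stop after finitely many variables, and a fixed-point argument absorbs the remaining error. Prescribing zeros of generating functions is a familiar source of examples (Diakonikolas et al., 2016; Michelen & Sahasrabudhe, 2019). The work here lies in doing it with uniform variables and linear total cost.

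### 3.1. Reducing the Norm

A score of cost $\Theta(n)$ has norm $\Theta(\sqrt n)$ when used as an energy. To obtain a bounded norm, we couple it to a Curie-Weiss model. Take $h$ further variables $y_1,\dots,y_h\in\{\pm1\}$ with mean $Y$, and set

$$H=\frac\beta h\sum_{a<b}y_ay_b+T\,YA.\tag{3}$$

This is a centered pairwise model, with table $Ty_af_i(x_i)/h$ between $y_a$ and $x_i$. Its squared norm is

$$2\beta^2(1-1/h)+2T^2\operatorname{cost}(A)/h.\tag{4}$$

For $\beta>1$ the spins $y_a$ order, so $|Y|$ stays near a positive constant and the score acts at full strength. This is the origin of the threshold $\sqrt2$.

## 4. Analysis

We first reduce the problem to one about scores.

**Lemma 2.** *For every $R>\sqrt2$ there is $\kappa>0$ such that the following holds for all large $n$. Let $A,A'$ be scores of size and cost at most $\kappa n$ with $M_A\equiv M_{A'}$ and*

$$M_A(t)\ge\Gamma M_{A'}(t)\quad\text{for real }t\text{ with }2\le|t|\le3.$$

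*Then there are centered $k$-twins on $n$ variables, of norm at most $R$, with $Z(\theta)\ge\Gamma Z(\theta')/2$. The variables outside the two scores are binary, except for one with four states, which is not needed if the two costs are equal.*

*Proof.* Fix $1<\beta<R/\sqrt2$. Let $m_*>0$ solve $m_*=\tanh(\beta m_*)$, and put $T=5/(2m_*)$. The state space consists of the variables of both scores, two spare variables, and $h$ spins. For small $\kappa$ we have $h\ge n/2$.

Define the two energies by (3), with $A$ and $A'$ respectively. Given the spins, $H^j$ is a polynomial of degree at most $j$ in the score. Hence the first $k$ moments agree.

By (4), the squared norms differ by some $2s^2\le4T^2\kappa$. If $s\neq0$, give the spare variables two and four states. Add a zero-sum table with entries $\pm s$ to each model, using the four-state variable in the model of smaller norm and the two-state variable in the other. The added terms have the same law, so the moments still agree. The squared norms are now equal and at most $2\beta^2+8T^2\kappa$, which is at most $R^2$ for small $\kappa$.

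Let $\mathbb E_\beta$ refer to the Gibbs measure of the first term of (3). Then

$$Z(\theta)/Z(\theta')=\mathbb E_\beta M_A(TY)\,/\,\mathbb E_\beta M_{A'}(TY).$$

Under this measure, $|Y|$ concentrates exponentially at $m_*$ (Ellis, 1985). Thus the event $\mathcal W=\{2\le|TY|\le3\}$ fails with probability at most $e^{-c_\beta h}$ for large $h$. By (2), the complement of $\mathcal W$ contributes at most $\exp(T^2\kappa n/4-c_\beta n/2)\le1/2$ to the denominator, if $\kappa$ is small and $n$ is large. The denominator is at least $1$, so at least half of it comes from $\mathcal W$. On $\mathcal W$ we have $M_A(TY)\ge\Gamma M_{A'}(TY)$. ■

For $\zeta$ in the upper half-plane, define

$$E_\zeta(t)=(1-t/\zeta)(1-t/\bar\zeta)\,e^{t/\zeta+t/\bar\zeta},\qquad\sigma(\zeta)=\max\{1,|\operatorname{Re}\zeta|/\operatorname{Im}\zeta\}.$$

**Lemma 3.** *One prescribed zero. For every $\zeta$ with $\eta=\operatorname{Im}\zeta>0$, there is a zero-sum table $f_\zeta$ on at most $Ce^{4\sigma(\zeta)}$ states, with $\|f_\zeta\|_2\le C/\eta$, such that*

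$$M_{f_\zeta}=E_\zeta\prod_{m=3,5,7,\dots}E_{\zeta_m}.$$

*Each $\zeta_m$ depends continuously on $\zeta$ and satisfies $\operatorname{Im}\zeta_m\ge0.98\,m\eta$ and $\sigma(\zeta_m)\le\sigma(\zeta)$.*

*Proof.* Consider a table with $a$ entries equal to $0$, one entry $\tau\in[0,1]$, and $b$ entries equal to $1$. Its moment generating function is proportional to

$$\varphi(t)=a+e^{\tau t}+be^t.$$

*Location of the zeros.* Let $r=\pi/100$. There is $c_0>0$ such that $|1+e^s|\ge c_0\max(1,|e^s|)$ whenever $s$ has distance at least $r$ from the odd multiples of $i\pi$. Fix an integer $N_0>1/c_0$, suppose $a\ge b\ge N_0$, and put $t_0=\ln(a/b)$. Then

$$\varphi(t_0+s)/a=1+e^s+a^{\tau-1}b^{-\tau}e^{\tau s}.$$

The last term has modulus at most $\max(1,|e^s|)/N_0$. By Rouché's theorem, $\varphi$ has exactly one zero $z_m$ in each disc $|t-t_0-i\pi m|<r$ with $m$ odd. These zeros are simple, and there are no others.

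*The argument of $z_1$ increases with $\tau$.* Write $z=z_1$. Differentiating $\varphi(z)=0$ in $\tau$, and then using $\varphi(z)=0$ again, gives

$$z/z'=-\tau-be^{(1-\tau)z}=1-\tau+ae^{-\tau z}.$$

For $0<\tau<1$, at least one of $\tau\operatorname{Im}z$ and $(1-\tau)\operatorname{Im}z$ lies in $(0,\pi)$. The corresponding expression shows that $\operatorname{Im}(z/z')<0$. Hence $(\arg z)'=\operatorname{Im}(z'/z)>0$.

*A path of laws.* For $j\ge0$ and $N_0\le b<2N_0$, let $q=2^{j+2}N_0$ and $a=q-b-1$. The means $p=(b+\tau)/q$ cover $(0,1/2]$. Where two of these pieces meet, both give the Bernoulli law of mean $p$. So the law and each $z_m$ are continuous functions of $p$. We have $z_1=i\pi$ at $p=1/2$, and $t_0\to\infty$ as $p\to0$. Therefore $p\mapsto\arg z_1$ is a homeomorphism from $(0,1/2]$ onto $(0,\pi/2]$.

If $\operatorname{Re}\zeta\ge0$, choose $p$ with $\arg z_1=\arg\zeta$. Multiply the table by $\lambda=z_1/\zeta\in(0,4/\eta)$ and subtract its mean. This defines $f_\zeta$, and we set $\zeta_m=z_m/\lambda$. If $\operatorname{Re}\zeta<0$, set $f_\zeta=-f_{-\bar\zeta}$, which reflects the zeros in the imaginary axis. On that axis the law is symmetric, so continuity is preserved.

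The function $M_{f_\zeta}$ has exponential type, with value $1$ and derivative $0$ at the origin. Hadamard's factorization theorem therefore gives the product formula.

Subtracting the mean does not increase the norm, so $\|f_\zeta\|_2^2\le2N_0\lambda^2$. Also $q\le4N_0e^{t_0}$ and $t_0\le4\sigma(\zeta)+r$. Finally,

$$\operatorname{Im}\zeta_m\ge\frac{m-0.01}{1.01}\,\eta\ge0.98\,m\eta,\qquad|\operatorname{Re}\zeta_m-\operatorname{Re}\zeta|\le\eta,$$

and these imply $\sigma(\zeta_m)\le\sigma(\zeta)$. ■

Call a real polynomial $P$ *admissible* if $P(0)=1$, $P'(0)=0$, and $P$ has no real zero. Such a polynomial equals $\prod_\zeta E_\zeta$, where $\zeta$ runs through its zeros in the upper half-plane with multiplicity. Put

$$W(P)=\deg P+\sum_\zeta(\operatorname{Im}\zeta)^{-2}.$$

**Lemma 4.** *Cancellation of unwanted zeros. Fix $\Lambda>0$. For every admissible $P$ there are scores $A_P^+,A_P^-$ of cost at most $CW(P)$ and size at most $C\Lambda^{3/2}W(P)$ such that, for $|t|\le\Lambda/2$,*

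$$M_{A_P^+}=P\,e^{-u_P}M_{A_P^-},\qquad|u_P(t)|\le32\,\Lambda^{-1/2}W(P)\,|t|^2.$$

*The function $u_P$ is analytic, has real coefficients, and depends continuously on $P$ among admissible polynomials of a fixed degree. A zero $\zeta$ contributes at most $C(\Lambda/\operatorname{Im}\zeta)^{3/2}$ variables, each with at most $Ce^{4\sigma(\zeta)}$ states.*

*Proof.* Fix one zero $\zeta$, of height $\eta=\operatorname{Im}\zeta$. Form the infinite tree with root $\zeta$ in which the children of a node $\nu$ are the points $\nu_3,\nu_5,\dots$ of Lemma 3. Write $\eta_\nu=\operatorname{Im}\nu$ and $M_\nu=M_{f_\nu}$. By convexity,

$$\sum_{m=3,5,\dots}(0.98\,m)^{-3/2}\le\frac{0.98^{-3/2}}2\int_2^\infty s^{-3/2}\,ds<\frac34.$$

Summing over the generations gives

$$\sum_\nu\eta_\nu^{-3/2}\le4\eta^{-3/2},\qquad\sum_\nu\eta_\nu^{-2}\le4\eta^{-2}.\tag{5}$$

In particular, $\prod_\nu E_\nu$ converges absolutely. Grouping the nodes of even depth with their children, and then doing the same for odd depth, we obtain

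$$\prod_{\nu\text{ even}}M_\nu=\prod_\nu E_\nu=E_\zeta\prod_{\nu\text{ odd}}M_\nu.\tag{6}$$

Let $\chi$ be a continuous function with values in $[0,1]$ that equals $1$ on $[0,\Lambda]$ and $0$ on $[2\Lambda,\infty)$. For each node with $\eta_\nu<2\Lambda$, put the table $\chi(\eta_\nu)f_\nu$ into $A_P^+$ if its depth is even, and into $A_P^-$ otherwise. By (5) and Lemma 3, this uses at most $4(2\Lambda/\eta)^{3/2}$ variables, of total cost at most $C\eta^{-2}$ and with the stated domain sizes.

By (6), these variables contribute the factor $E_\zeta e^{-u_\zeta}$ to $M_{A_P^+}/M_{A_P^-}$, where

$$u_\zeta(t)=\sum_{\nu:\ \eta_\nu>\Lambda}(-1)^{\operatorname{depth}\nu}\big[\ln M_\nu(t)-\ln M_\nu(\chi(\eta_\nu)t)\big].$$

For $|w|\le1/2$ we have $|\ln(1-w)+w|\le|w|^2$. The product formula thus gives $|\ln M_\nu(t)|\le4|t|^2\eta_\nu^{-2}$ when $\eta_\nu\ge\Lambda$ and $|t|\le\Lambda/2$. Together with (5), this yields

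$$|u_\zeta(t)|\le32\Lambda^{-1/2}\eta^{-3/2}|t|^2.$$

Each summand vanishes at $\eta_\nu=\Lambda$, so its extension by zero is continuous in $\zeta$. The node reached by the indices $m_1,\dots,m_l$ has $\eta_\nu\ge\eta\prod_i(0.98\,m_i)$, so the series converges locally uniformly in $\zeta$. Hence $u_\zeta$ is continuous in $\zeta$.

Now sum over the zeros of $P$, using $\eta^{-3/2}\le1+\eta^{-2}$. At a fixed degree, the multiset of zeros depends continuously on $P$. ■

The error $u_P$ destroys exact agreement of the moments. We repair this by choosing a polynomial that anticipates its own error. For $k\ge2$, $\rho\ge1$ and $0<\gamma\le1$, let

$$\mathcal V=\Big\{v=\sum_{j=2}^kv_jt^j:\ v_j\in\mathbb R,\ \|v\|_{(\rho)}\le\gamma k\Big\}.$$

**Lemma 5.** *Exact matching. Let $Q$ be admissible, and let $v\mapsto P_v$ map $\mathcal V$ continuously to admissible polynomials of a fixed degree. Suppose that $P_v/Q\equiv e^v$ and $W(P_v)+W(Q)\le Dk$ for all $v\in\mathcal V$, where $D\ge1$. Then there are $v\in\mathcal V$ and scores $A,A'$ of cost $O(Dk)$ and size $O_{D,\gamma}(\rho^6k)$ such that $M_A\equiv M_{A'}$ and*

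$$\frac{M_A(t)}{M_{A'}(t)}\ge\exp(-k2^{-k})\,\frac{P_v(t)}{Q(t)}\,e^{-v(t)}\quad\text{for real }|t|\le\rho/2.\tag{7}$$

*Their variables are those of Lemma 4 for $P_v$ and $Q$, with $\Lambda=(64D\rho^2/\gamma)^2$.*

*Proof.* Let $u=u_{P_v}-u_Q$. Since $2\rho\le\Lambda/2$, Lemma 4 gives $|u|\le2\gamma k$ on $|t|=2\rho$. The constant and linear coefficients of $u$ vanish, so Cauchy's estimate gives $\|u\|_{(\rho)}\le\gamma k$.

Sending $v$ to the degree-$k$ Taylor polynomial of $u$ is therefore a continuous map from the compact convex set $\mathcal V$ to itself. By Brouwer's theorem, some $v$ satisfies $u\equiv v$.

For this $v$, take $A=A_{P_v}^++A_Q^-$ and $A'=A_{P_v}^-+A_Q^+$. Then

$$M_A/M_{A'}=(P_v/Q)e^{-u}\equiv1.$$

For $|t|\le\rho/2$ we have $|u(t)-v(t)|\le2^{-k}\|u\|_{(\rho)}\le k2^{-k}$, which proves (7). ■

It remains to choose $P_v$. The zeros of $1+g^{2k}$ lie on the curve $|g|=1$. If that curve crosses the real axis at a regular point of $g$, some zero has height $O(1/k)$, and $W$ is at least of order $k^2$. We therefore make $g'$ and $g''$ vanish at both crossings, which lifts the lowest zeros to height of order $k^{-1/3}$.

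**Theorem 6.** *Linear degree is necessary. For every $R>\sqrt2$ there is $c_R>0$ such that, for all large $n$, there are centered pairwise $\lfloor c_Rn\rfloor$-twins on $n$ variables, of norm at most $R$, with*

$$Z(\theta)\ge e^{c_Rn}Z(\theta').$$

*Every domain has at most $\exp(Cn^{1/3})$ states, and $|\mathcal X|\le e^{Cn}$.*

*Proof.* We apply Lemma 5 with $Q=1$, $\rho=16$, a small absolute constant $\gamma$, and large $k$. Let

$$g(t)=\frac{105t-35t^3-21t^5+15t^7}{64},\qquad g'(t)=\frac{105}{64}(1-t^2)^2(1+t^2).$$

On the real line, $g$ is odd and strictly increasing, with $g(1)=1$ and $g(2)>18$. For complex $|t|\ge3$, we have $|g(t)|\ge|t|^7/6$.

*Definition of $P_v$.* Let $S$ be the degree-$k$ Taylor polynomial of $e^v$. Since $\|e^{\pm v}\|_{(16)}\le e^{\gamma k}$,

$$|Se^{-v}-1|\le e^{2\gamma k}4^{-k-1}\le2^{-k}\quad\text{for }|t|\le4.\tag{8}$$

On this disc, we can therefore write $S=e^{2kw}$, where $w$ is analytic with real coefficients, $w(0)=0$ and $|w|\le\gamma$.

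Let $r$ be the polynomial of degree at most $6$ that agrees with $g(e^w-1)$ in its value at $0$, and in its value and first two derivatives at $\pm1$. Its coefficients are real and $O(\gamma)$. Define

$$P_v=S+(g+r)^{2k},\qquad G=(g+r)e^{-w}.$$

The polynomial $P_v$ has degree $14k$ and depends continuously on $v$. It satisfies $P_v\equiv e^v$, because $g(0)=r(0)=0$.

On $|t|\le4$ we have $P_v=S\,(1+G^{2k})$. The difference $G-g$ is $O(\gamma)$ there and has triple zeros at $\pm1$. By the maximum principle, $G=g+(1-t^2)^3\psi$ with $\psi$ analytic and $|\psi|\le C\gamma$. Write $\Delta(t)=\min(|t-1|,|t+1|)$. For small $\gamma$, it follows that

$$|G'(t)|\le C\Delta(t)^2\quad(|t|\le3),\qquad\big||G(\xi)|-1\big|\ge c\,\Delta(\xi)^3\quad(\xi\in[-3,3]).\tag{9}$$

The second bound holds for $g$, because $g\mp1$ vanishes to order exactly three at $\pm1$. It survives a perturbation of size $C\gamma\Delta^3$.

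*The zeros of $P_v$.* For $|t|\ge3$, we have $|g+r|\ge|t|$ and $|S|\le e^{\gamma k}|t|^k<|t|^{2k}$. Thus all zeros lie in $|t|<3$. They are the solutions of $G(\zeta)=e^{i\vartheta}$, where $\vartheta$ runs through the odd multiples of $\pi/(2k)$ in $(0,2\pi)$. None is real, so $P_v$ is admissible. By Rouché's theorem on $|t|=3$, each $\vartheta$ gives seven zeros.

Let $\zeta=\xi+i\eta$ be such a zero with $\eta>0$. Since $|G(\zeta)|=1$, (9) gives

$$c\,\Delta(\xi)^3\le|G(\zeta)-G(\xi)|\le C\eta\,(\Delta(\xi)+\eta)^2.$$

This forces $\Delta(\xi)\le C\eta$. As $G(\xi)$ is real, we conclude that

$$|\sin\vartheta|\le|G(\zeta)-G(\xi)|\le C\eta^3.\tag{10}$$

Consequently,

$$W(P_v)\le14k+C\sum_{j=1}^k(k/j)^{2/3}\le Ck.$$

*The twins.* Lemma 5 now gives scores of size and cost $O(k)$ with $M_A\equiv M_{A'}$. For real $2\le|t|\le3$ we have $|G(t)|\ge2$, so (7) and (8) give $M_A(t)/M_{A'}(t)\ge4^k/2$. Apply Lemma 2 with $k=\lfloor c_Rn\rfloor$ and $c_R$ small.

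For the domains, (10) gives $\sigma(\zeta)\le3/\eta\le Ck^{1/3}$. Since $\Lambda$ is an absolute constant here, the variables of the zero $\zeta$ add $O(\eta^{-5/2})$ to $\ln|\mathcal X|$. These contributions total $O\big(\sum_{j\le k}(k/j)^{5/6}\big)=O(k)$. ■

Large domains were needed only for zeros at a small angle to the real axis. We next keep all zeros outside a fixed sector, at the price of a small power of $k$.

**Theorem 7.** *Bounded domains. For every $\delta\in(0,1)$ there are $q=e^{O(1/\delta)}$ and $c_\delta>0$ with the following property. For every $R>\sqrt2$ and all large $n$, there are centered pairwise $\lceil n^{1-\delta}\rceil$-twins on $n$ variables with at most $q$ states each, of norm at most $R$, with $Z(\theta)\ge\exp(n^{c_\delta})Z(\theta')$.*

*Proof.* Let $L=2\lceil13/\delta\rceil$, $k=\lceil n^{1-\delta}\rceil$ and $s=k^{1/L}$. We apply Lemma 5 with $\rho=3s^4$ and $\gamma=1/5$.

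Let $\mathcal S$ be the union of the disc $|t|\le1/2$ and the two sectors $|\arg(\pm t)|\le\pi/(2L)$. Put $\omega=t^L/(1+t^L)$. In the sectors $\operatorname{Re}t^L\ge0$, and in the disc $|t|^L\le1/4$. Hence

$$|1+t^L|\ge\tfrac34\max(1,|t|^L)\quad\text{and}\quad|\omega|<1\qquad\text{on }\mathcal S.\tag{11}$$

*Low orders.* Let $b(t)$ be $(t/\rho)^L$ plus the Taylor polynomial of $e^{v/k}$ of degree $L-1$. Since $\|e^{\pm v/k}-1\|_{(\rho)}\le1/4$,

$$|b(t)-1-(t/\rho)^L|\le\tfrac14\max(1,|t/\rho|^L).$$

By (11), applied to $t/\rho$, the polynomial $b$ has no zero in $\mathcal S$.

The series $be^{-v/k}-1$ is divisible by $t^L$ and has norm at most $2$ at radius $\rho$. At radius $3s$, its norm is thus at most $2k^{-3}$. For large $k$, the series $F=e^vb^{-k}=1+\sum_{j\ge2}F_jt^j$ therefore satisfies

$$\|F-1\|_{(3s)}\le(1-2k^{-3})^{-k}-1\le3k^{-2}.\tag{12}$$

*High orders.* For $2\le j\le k$, write $j=Lm+l$ with $0\le l<L$. As power series in $t$,

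$$t^j=t^l(1-\omega)\sum_{i\ge m}\binom im\omega^i.$$

Let $e_j(t)$ be the rational function obtained by keeping only the terms with $i<k$. Then $e_j\equiv t^j$, and $(1+t^L)^ke_j$ is a polynomial of degree less than $Lk$. By (11),

$$|e_j|\le\tfrac43\binom k{m+1}\le\tfrac43ks^j\quad\text{on }\mathcal S.$$

Set $\Phi=1+\sum_{j=2}^kF_je_j$. Then $\Phi\equiv F$, and (12) gives $|\Phi-1|\le4/k$ on $\mathcal S$.

*The twins.* Define

$$Q=(1+t^L)^{2k},\qquad P_v=Q\,b^k\,\Phi\,(1+\omega^k).$$

Then $P_v$ is a polynomial of degree exactly $3Lk$, depends continuously on $v$, and satisfies $P_v/Q\equiv e^v$. Neither $P_v$ nor $Q$ has a zero in $\mathcal S$, so both are admissible. Their zeros in the upper half-plane satisfy $\operatorname{Im}\zeta\ge\frac12\sin\frac\pi{2L}$ and $\sigma(\zeta)\le L$. In particular, $W(P_v)+W(Q)=O_L(k)$.

Lemma 5 gives scores with $M_A\equiv M_{A'}$, cost $O_L(k)$, size $O_L(ks^{24})$, and at most $Ce^{4L}$ states per variable. For real $2s\le|t|\le3s$, we have $\omega^k\ge1-k/(1+t^L)\ge3/4$ and $\Phi/F=1+O(1/k)$. By (7), $M_A(t)/M_{A'}(t)\ge3/2$ on this range when $k$ is large.

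Replace $A$ by the sum of $\lceil s\rceil$ independent copies of $sA$, and do the same for $A'$. The new sizes and costs are $O_L(k^{1+25/L})$, which is $o(n)$ because $(1-\delta)(1+25/L)<1$. Lemma 2 applies with $\Gamma=(3/2)^s$, and we may take $c_\delta=(1-\delta)/(2L)$. ■

A uniform binary variable only supplies zeros on the imaginary axis. In this case we use the zeros and the extrema of a Chebyshev polynomial as weights. Matching power sums of such nodes is a classical device, also used by Jin et al. (2023).

**Theorem 8.** *Ising models. For every $R>\sqrt2$ there is $c_R>0$ such that, for all large $n$ and all $1\le k\le c_Rn^{1/3}$, there are centered pairwise $k$-twins on $n$ binary variables, of norm at most $R$, with*

$$Z(\theta)\ge\exp\big(c_R\sqrt{n/k^3}\big)Z(\theta').$$

*Proof.* Let $K=2k$, and take $\kappa$ from Lemma 2. For $1\le i\le K$, put

$$a_i=\cos\frac{(2i-1)\pi}{2K},\qquad a_i'=\cos\frac{i\pi}K.$$

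With $\alpha=\sqrt{\kappa n/K}$ and $x_i\in\{\pm1\}$, let $A=\alpha\sum a_ix_i$ and $A'=\alpha\sum a_i'x_i$. Choose $c_R$ so small that $\alpha\ge3K$.

For $j<K$, the function $\cos^{2j}\vartheta$ is a trigonometric polynomial in $2\vartheta$ of degree less than $K$. Hence $\sum a_i^{2j}=\sum(a_i')^{2j}$. Since $\ln\cosh$ is even, $M_A\equiv M_{A'}$. Both costs equal $\alpha^2K=\kappa n$, and both sizes are $K\le\kappa n$.

As $K$ is even,

$$\sum|a_i|-\sum|a_i'|=\csc\frac\pi{2K}-\cot\frac\pi{2K}=\tan\frac\pi{4K}\ge\frac\pi{4K}.$$

Now use $\ln\cosh z=|z|-\ln2+\ln(1+e^{-2|z|})$ and $|a_i'|\ge2|i-K/2|/K$. For real $|t|\ge2$,

$$\ln\frac{M_A(t)}{M_{A'}(t)}\ge\frac{\pi\alpha}{2K}-\ln2-2\sum_{l\ge1}e^{-24l}\ge\frac\alpha K+\ln2.$$

Lemma 2 gives binary twins with ratio at least $e^{\alpha/K}=\exp\sqrt{\kappa n/(8k^3)}$. ■

Finally, we show that no such example exists below $\sqrt2$. The proof uses a standard comparison of sub-Gaussian quadratic forms with Gaussian ones (compare Hsu et al., 2012).

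**Theorem 9.** *Below the threshold. Let $0<R<\sqrt2$ and $a=(R/\sqrt2)^{1/2}<1$. Every centered pairwise model with $\|\theta\|_2\le R$ satisfies*

$$\Big|Z(\theta)-|\mathcal X|\sum_{j=0}^k\frac{m_j(\theta)}{j!}\Big|\le2a^k\exp\Big(\frac1{2(1-a)}\Big)Z(\theta).$$

*Proof.* Let $U_i$ be the indicator vector of $x_i$ minus its mean, and let $U=(U_1,\dots,U_n)$. Since the model is centered, for either sign we can write

$$\pm H_\theta/a=b^\top U+\tfrac12U^\top JU,\qquad\|b\|_2^2+\tfrac12\|J\|_F^2\le R^2/a^2=2a^2.$$

Here $J$ is symmetric with zero diagonal blocks, so the expression is affine in each $U_i$.

By (2), $\mathbb Ee^{f^\top U_i}\le e^{\|f\|_2^2/4}$ for every vector $f$. Replacing the $U_i$ one at a time by independent $\mathcal N(0,I/2)$ vectors can therefore only increase the exponential moment. This gives

$$\mathbb Ee^{\pm H_\theta/a}\le\det(I-J/2)^{-1/2}\exp\big(\tfrac14b^\top(I-J/2)^{-1}b\big).$$

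The eigenvalues $\mu$ of $J/2$ sum to zero and satisfy $|\mu|\le a$. Since $-\ln(1-\mu)-\mu\le\mu^2/(2(1-a))$, the logarithm of the right-hand side is at most

$$\frac{\|J\|_F^2/4+\|b\|_2^2}{4(1-a)}\le\frac1{2(1-a)}.$$

The claim follows from $\sum_{j>k}\mathbb E|H_\theta|^j/j!\le a^k\,\mathbb Ee^{|H_\theta|/a}$ and from $Z(\theta)\ge|\mathcal X|$, which is Jensen's inequality. ■

Centering cannot be dropped from Theorem 9. In the proof of Lemma 2, omit the Curie-Weiss term and use the tables $2f_i(x_i)/h$, which ignore $y_a$. The energy is then $2A$, and the squared norm is $8\operatorname{cost}(A)/h$. So for uncentered parameters, Theorems 6 to 8 hold for every $R>0$.

**Conclusion.** For centered pairwise models with unrestricted domains, the number of moments needed for a fixed relative error jumps from $O(1)$ to $\Theta(n)$ as the norm bound passes $\sqrt2$. Above this value, no estimator based on moments improves on the degree of DCCQ by more than a constant factor. With bounded domains of sufficient size, none improves on it by a prescribed power of $n$. We have not determined the behavior at $R=\sqrt2$, nor the exact order for Ising models, which lies between $n^{1/3}$ and $n$.
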